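# Three Exact Pose Samples per Iteration: Order-Optimal Bounded Learning Control for Spacecraft Position and Attitude Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spacecraft that repeats a proximity maneuver can improve its tracking through iterative learning control (ILC). Zhang, Meng, and Tan obtained perfect position-attitude tracking with bounded inputs under exact resetting, unknown constant inertia, and disturbances with an unknown bound. Their theorem has two limitations: (i) pose and velocity are measured continuously, and (ii) convergence is pointwise, with no rate. We keep their plant assumptions, but let the controller read only the exact pose, at $N_k\ge3$ instants of its choice in iteration $k$. Our design has uniformly bounded, piecewise constant inputs. For nondecreasing $N_k$, its largest pose error over the whole time interval is
$$O\big(\sigma_0N_k^{-2}+(N_0+\dots+N_k)^{-2}\big)$$
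in all but a bounded number of iterations, where $\sigma_0$ is the unknown variation of the disturbance between iterations. No deterministic controller improves the order of either term. In particular, three samples per iteration give bounded inputs for all uniformly bounded disturbances and error $O(k^{-2})$ for repeatable ones. With two samples, no deterministic controller guarantees both boundedness for the former and convergence for the latter.

**Index Terms:** Adaptive iterative learning control, position-attitude tracking, sampled-data control, sample complexity, spacecraft proximity operations.

## I. Introduction

Rendezvous, docking, and inspection require a spacecraft to follow a prescribed position and attitude throughout a finite maneuver. The mass, inertia, and disturbances are uncertain. Relative navigation may also be costly, since each pose fix can require processing an image.

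When the maneuver is repeated, ILC uses earlier executions to correct later ones [2]. Adaptive versions treat unknown parameters [3], [4], and learning has been applied to satellite attitude tracking [5]. Sampled-data work includes multirate designs for intersample behavior [6], model-based learning with sampled feedback [7], and learning with irregular sampling [8]. Recent adaptive results cover non-affine plants in discrete time [9]. The closest work is that of Zhang, Meng, and Tan [1, Theorem 1]. They combine sign feedback with a segment-based projection to obtain perfect position-attitude tracking and uniformly bounded inputs, without prior uncertainty bounds.

Two questions remain after [1]: (i) how much measurement do these guarantees need, and (ii) how fast can the error decay? The questions belong together, because with continuous exact measurement, funnel feedback can enforce prescribed accuracy without any learning [10]. Accuracy of order $h^2$ at sampling period $h$ is also classical in second-order sliding modes [11]. We know of no earlier result determining the accuracy that learning adds for a given number of samples, or the fewest samples compatible with bounded inputs.

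We answer both questions for deterministic controllers that choose when to read the exact pose, under the plant and resetting assumptions of [1]. There are three contributions.

1. *Bounded learning from finitely many samples.* With $N_k\ge3$ samples in iteration $k$ and no velocity measurement, all inputs, states, and estimates are uniformly bounded. Any budget with $N_k\to\infty$ gives the conclusions of [1, Theorem 1], with uniform convergence.
2. *Optimal order.* For nondecreasing budgets, and outside a bounded number of iterations, nonrepeatable disturbances cost $N_k^{-2}$ in pose error. Repeatable ones cost only $(N_0+\dots+N_k)^{-2}$. One controller achieves both orders without knowing which disturbance it faces, and both have matching lower bounds.
3. *A three-sample threshold.* A controller can be bounded for all uniformly bounded disturbances and convergent for all repeatable ones if and only if $N_k\ge3$ infinitely often.

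Several ingredients are borrowed. Estimating a load from past inputs and accelerations comes from time-delay control [12]. Our segment operator is a one-sided spline quasi-interpolant [13]. Enlarging a trial bound after a failed test follows switching adaptive control [14], and the exponential weight in the analysis goes back to [2]. The lower bounds use the indistinguishability method of information-based complexity [15].

Section II collects preliminaries, and Section III states the model and objectives. Section IV gives the controller and the main theorem. Section V proves the lower bounds, and Section VI concludes.

*Notations:* The Euclidean and spectral norms are written $|\cdot|$. The $i$th coordinate vector is $\iota_i$, and $x^\times$ is the cross-product matrix. For a function $g$ on $[0,T]$, let
$$\|g\|_t=\operatorname*{ess\,sup}_{[0,t]}|g|,\qquad \|g\|=\|g\|_T,\qquad (\mathcal Ig)(t)=\int_0^tg .$$
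Functions are extended by zero to negative times, and all quantities are nondimensional. The letter $C$ denotes positive constants that depend only on $T$, the desired trajectory, and the quantities $m,J,\beta$ of Assumption 2. They do not depend on the iteration, the sampling budgets, the particular disturbances, or the input level $B$ used below.

## II. Dual Quaternions and Segment Averages

### A. Unit Dual Quaternions

A pose is represented by
$$\mathring Q=Q+\tfrac{\epsilon}{2}\,Q\circ[0,P^\top]^\top,\qquad \epsilon^2=0,\tag{1}$$
where $Q=[\varepsilon,q^\top]^\top$ is a unit quaternion and $P$ is the position in body coordinates. The rotation matrix is $R=I+2\varepsilon q^\times+2(q^\times)^2$, and the inertial position is $r=RP$. Neither changes when $\mathring Q$ changes sign.

### B. Segment Averages

Let $T/h$ be a positive integer, let $g$ be bounded and measurable, and put $z=\mathcal I^2g$. Define
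$$\langle g\rangle_{h,i}=\frac{z(ih)-2z((i-1)h)+z((i-2)h)}{h^2}.\tag{2}$$
This is the average of $g$ against the triangular probability density on $[(i-2)h,ih]$. Define the causal segment operator
$$(\mathcal P_hg)(t)=\tfrac52\langle g\rangle_{h,i}-\tfrac32\langle g\rangle_{h,i-1},\qquad t\in[ih,(i+1)h).\tag{3}$$
It vanishes on $[0,h)$. In particular, $\mathcal P_T=0$.

**Lemma 1.** For $\nu\in\{0,1,2\}$ and $t\in[0,T)$,
$$|\mathcal I^\nu\mathcal P_hg(t)|\le4\|\mathcal I^\nu g\|_t,\tag{4a}$$
$$|\mathcal P_hg(t)|\le16h^{-\nu}\|\mathcal I^\nu g\|_t,\tag{4b}$$
$$|\mathcal I^\nu(1-\mathcal P_h)g(t)|\le32h^\nu\|g\|_t.\tag{4c}$$

*Proof.* See Appendix A. ∎

*Remark 1.* Estimate (4c) needs no continuity of $g$. This is why merely measurable disturbances can be learned at a definite rate.

## III. Motion Kinematics and Dynamics

### A. Actual Motion

In iteration $k=0,1,\dots$, the dual-quaternion model of [1] is equivalent to
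$$m\ddot r_k=R_k(f_k+d_k),\qquad \dot R_k=R_k\omega_k^\times,\qquad J\dot\omega_k=-\omega_k^\times J\omega_k+\tau_k+s_k.\tag{5}$$
Stack the control force and torque as $u_k=[f_k;\tau_k]$ and the disturbances as $w_k=[d_k;s_k]$. Put $M=\operatorname{diag}(mI,J)$.

The desired pose $\mathring Q_d$ has angular velocity $\omega_d$ and linear velocity $R_d^\top\dot r_d$, both Lipschitz on $[0,T]$. Its nominal input $u_d=[f_d;\tau_d]$ is given by
$$f_d=mR_d^\top\ddot r_d,\qquad \tau_d=J\dot\omega_d+\omega_d^\times J\omega_d .$$
This input is bounded and unknown. We use the two assumptions of [1].

**Assumption 1.** Every iteration starts at the desired initial pose and velocity.

**Assumption 2.** The mass $m>0$ and the inertia $J=J^\top>0$ are constant. The disturbances are measurable, with $\sup_k\|w_k\|\le\beta<\infty$. None of $m,J,\beta$ is known.

### B. Error Motion

Let $\delta\varepsilon_k,\delta q_k,\delta P_k$ be the components, as in (1), of $\mathring Q_d^*\circ\mathring Q_k$. Put $E_k=R_d^\top R_k$. We use the output
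$$y_k=\begin{bmatrix}y_{k,1}\\y_{k,2}\end{bmatrix}=\begin{bmatrix}R_d^\top(r_k-r_d)\\2\,\delta\varepsilon_k\,\delta q_k\end{bmatrix},\tag{6}$$
so that $y_{k,1}=E_k\delta P_k$. The two parts of the dual velocity error in [1] are $\delta\omega_k=\omega_k-E_k^\top\omega_d$ and $\delta v_k=E_k^\top\dot y_{k,1}$. The pose and velocity errors are measured by
$$e_k=|\delta P_k|+|\delta q_k|,\qquad \varpi_k=|\delta v_k|+|\delta\omega_k|.$$
One pose sample at time $t$ determines $y_k(t)$ and $e_k(t)$.

**Lemma 2.** Let Assumptions 1 and 2 hold, and put $u_k^\circ=u_d-w_k$. There is a Lipschitz matrix function $A$, independent of $k$ and satisfying $\|A\|+\|\dot A\|\le C$, with the following property. If $\|u_k\|\le B$ and $B\ge1$, then the motion exists on $[0,T]$, $y_k=\mathcal I^2\ddot y_k$, and almost everywhere
$$M\ddot y_k=u_k-u_k^\circ+A\dot y_k+\rho_k,\tag{7}$$
$$|\rho_k|\le C(Be_k+\varpi_k^2),\qquad \varpi_k\le C(|\dot y_k|+Be_k),\qquad e_k(t)\le2\|y_k\|_t,\tag{8}$$
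$$|\dot e_k|\le\varpi_k\le CB,\qquad |\ddot y_k|\le CB^2.\tag{9}$$

*Proof.* See Appendix B. ∎

*Remark 2.* Lemma 2 is global in attitude. Although $y_{k,2}$ vanishes at a half turn, its running maximum records that the body has moved there.

### C. Control Objectives

Fix sampling budgets $N_k$, and let $S_k=N_0+\dots+N_k$. An *admissible controller* reads the exact pose at no more than $N_k$ instants in iteration $k$. It chooses these instants and its inputs deterministically from the desired trajectory, the budgets, and the samples already read. Each individual input $u_k$ is bounded and measurable.

The objectives are those of [1].

- **(C1) Perfect tracking:** $e_k(t)\to0$ for every $t\in[0,T]$.
- **(C2) Uniform boundedness:** $\sup_k(\|u_k\|+\|e_k\|+\|\varpi_k\|)<\infty$.

The nonrepeatability from iteration $j$ onward is
$$\sigma_j=\sup_{k\ge j}\|w_k-w_j\|\le2\beta.\tag{10}$$
It is not known to the controller. The disturbance is *repeatable* if $\sigma_0=0$.

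## IV. Controller Design and Analysis

### A. Two-Loop ILC Design

Suppose $N_k\ge3$, and put $H_k=\lfloor(N_k-1)/2\rfloor\ge N_k/4$. The controller stores three objects:

- an input level $B$, initially $1$;
- a feedforward input $F$, initially $0$;
- an inertia estimate $\hat M$, initially absent.

Iterations are grouped into *sweeps*. A sweep starting at iteration $a$ uses
$$L=B^2S_a,\qquad \ell=\frac TL,\qquad \kappa=\frac{T}{(BS_{a+6})^2}.\tag{11}$$

One loop acts along the time axis and the other along the iteration axis. Both use the apparent load $\phi_k=u_k-\hat M\ddot y_k$, but only through its averages. By (2), each average is computed from past inputs and three values of $y_k$.

**Time loop.** Set $h_k=T/H_k$ if $\hat M$ is stored and $H_k\ge B^2$. Otherwise set $h_k=T$. The command is
$$u_k=F+p_k+\mathcal P_{h_k}(\phi_k-F-p_k),\tag{12}$$
where the last term is absent when $h_k=T$. The probe $p_k$ is zero except as specified next.

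**Iteration loop.** A sweep has three parts.

1. *Calibration* occupies iterations $a,\dots,a+6$. For $i=1,\dots,6$, set $p_{a+i}=B\iota_i$ on $[0,\kappa)$. Sample at time $\kappa$, and define $\hat G$ by
$$\hat G\iota_i=\frac{2\,[y_{a+i}(\kappa)-y_a(\kappa)]}{B\kappa^2}.\tag{13}$$
If $\hat G$ is invertible and $|\hat G^{-1}|\le B$, store $\hat M=\hat G^{-1}$. Otherwise raise an alarm.

2. *Survey.* Each subsequent iteration $k$ processes the next $H_k$ indices in $1,\dots,L-1$, or all that remain. For each such index, it stores $\alpha_i=\langle\phi_k\rangle_{\ell,i}$ if
$$e_k(i\ell)\le1/B\quad\text{and}\quad|y_k(i\ell)-y_k((i-1)\ell)|\le\ell.\tag{14}$$
Otherwise it stores $\alpha_i=0$.

3. *Update.* After the last survey iteration, put $\alpha_0=\alpha_{-1}=0$ and replace $F$ by
$$F(t)=\tfrac52\alpha_i-\tfrac32\alpha_{i-1},\qquad t\in[i\ell,(i+1)\ell).\tag{15}$$
Then start a new sweep.

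**Alarms.** If the command (12) exceeds $B$ in norm, it is not applied. The input is cut off to zero for the rest of the iteration, and an alarm is raised. After either kind of alarm, the controller doubles $B$, deletes $\hat M$, keeps $F$, and starts a new sweep in the next iteration.

The time loop takes at most $H_k-1$ samples and the iteration loop at most $H_k+2$. Since $2H_k+1\le N_k$, the controller is admissible. Its inputs are piecewise constant and satisfy $\|u_k\|\le B$.

Call an iteration *regular* if $\hat M$ is stored at its start and its input is not cut off.

### B. Convergence and Boundedness Analysis

**Theorem 1.** Let Assumptions 1 and 2 hold, let $N_k\ge3$ for all $k$, and apply the controller of Section IV-A to (5).

(i) The quantities $\|u_k\|,\|e_k\|,\|\varpi_k\|,B,\|F\|$, and $|\hat M|$ never exceed $C$. At most $C$ iterations are not regular.

(ii) Every regular iteration satisfies
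$$\|e_k\|\le C/N_k^2,\qquad\|\varpi_k\|\le C/N_k.\tag{16}$$

(iii) If $N_k$ is nondecreasing, then for every regular iteration $k$ and every $j\le k$,
$$\|e_k\|\le C\left(\frac{\sigma_j}{N_k^2}+\frac{(j+1)^2}{S_k^2}\right),\qquad \|\varpi_k\|\le C\left(\frac{\sigma_j}{N_k}+\frac{j+1}{S_k}\right).\tag{17}$$

*Proof.* We omit the iteration index when it is fixed. Whenever $\hat M$ is stored, (12) gives, up to any cutoff,
$$\hat M\ddot y=(1-\mathcal P_h)(F+p-\phi).\tag{18}$$
Also, (7) gives
$$\phi=u_k^\circ-A\dot y-\rho+(M-\hat M)\ddot y.\tag{19}$$
Call an interval *calm* if bounds of the form $e\le C/B$ and $|\dot y|\le C$ hold on it. By (7) and (8), on a calm interval we have $|A\dot y+\rho|\le C$ and $|\ddot y|\le CB$.

***Step 1: The inertia estimate.*** The mesh $\ell$ does not increase between sweeps, and $\kappa\le\ell$. Thus $F=0$ on $[0,\kappa)$. During calibration we also have $h\ge T/S_{a+6}\ge B^2\kappa$. Hence $u=p$ on $[0,\kappa)$.

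Since $\kappa\le T/B^2$, (8) and (9) show that $[0,\kappa]$ is calm. Therefore $|\dot y|\le CB\kappa$ and $e\le CB\kappa^2$ there. Using (8) again, together with $B\kappa\le T$, we get $|A\dot y+\rho|\le CB\kappa$. Integrate (7) twice and substitute in (13) to obtain
$$|M\hat G-I|\le C(\sigma_a/B+\kappa)\le C/B.\tag{20}$$

There is consequently a constant $B_0\le C$ such that $B\ge B_0$ implies $|M\hat G-I|\le\frac12$ and $|\hat G^{-1}|\le2|M|\le B$. Calibration raises no alarm at such a level. An estimate accepted at a lower level has norm at most $B_0$. Since $M-\hat M=(M\hat G-I)\hat M$, every stored estimate satisfies
$$|\hat M|+|\hat M^{-1}|\le C,\qquad |M-\hat M|\le C(\sigma_a/B+\kappa)\le C/B.\tag{21}$$
Here $a$ and $\kappa$ belong to the sweep that produced it. The level $B$ is the current one, because alarms delete the estimate. By (19) and (21), $|\phi|\le C$ on calm intervals.

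***Step 2: Boundedness.*** Suppose (14) holds. By (9) and $\ell\le T/B^2$, on $[(i-2)\ell,i\ell]\cap[0,T]$ we have
$$e\le1/B+CB\ell\le C/B,\qquad|\dot y|\le1+CB^2\ell\le C.$$
This interval is calm, so $|\alpha_i|\le C$. It follows that $\|F\|\le C$ always, independently of $B$.

Now suppose a cutoff occurs at time $t$. Then $p(t)=0$, since the command has norm exactly $B$ while a probe is active.

*Case 1: $h=T$.* The command at $t$ is $F(t)$, so $B<C$.

*Case 2: $h<T$.* Here $h\le T/B^2$. By (9) and (21), $\|F+p-\phi\|\le CB^2$. Equations (18), (4c), and (8) give, on $[0,t]$,
$$|\dot y|\le ChB^2\le C,\qquad e\le Ch^2B^2\le C/B.$$
Thus $\|\phi\|_t\le C$. If a probe was applied, (4b) gives $\|\mathcal P_hp\|\le16B\kappa/h\le16$. By (4a), the command at $t$ has norm at most $C$. Again $B<C$.

Alarms of either kind therefore occur only below a fixed level. Each doubles $B$, so there are at most $C$ alarms and $B\le C$ throughout. The start and each alarm account for at most eight nonregular iterations each. Together with (9), this proves (i).

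In a regular iteration, either $h_k=T/H_k$, or $h_k=T$ and $N_k<4B^2\le C$. Hence $T/N_k\le h_k\le C/N_k$. Since now $\|F+p-\phi\|\le C$, equations (18), (4c), and (8) prove (ii).

***Step 3: Comparison of successive meshes.*** Assume $N_k$ is nondecreasing. Fix a regular iteration $K$ and an index $j\le K$. Put $\Lambda=(j+1)N_K\ge S_j$.

Let $F_n$ be the feedforward after $n$ updates. *Stage $n$* consists of the iterations that use $F_n$. Let $k_n$ be its first iteration and $Z_n=S_{k_n}$.

In a sweep starting at $a$, every survey iteration $k$ except the last processes at least $N_k/4$ indices. So any $k\le K$ in that sweep or immediately after it satisfies
$$S_k\le S_a+4L+8N_K\le C(S_a+N_K).$$
A stage has at most $C$ sweeps. Hence
$$S_k\le C(Z_n+N_K)\qquad\text{for }k_n\le k\le\min\{K,k_{n+1}\}.\tag{22}$$

Let $n_0\ge1$ be the least index with $Z_{n_0-1}\ge\Lambda$. If $K<k_{n_0}$, then $Z_0\le\Lambda$ and at most two applications of (22) give $S_K\le C\Lambda$. In that case (17) follows from (16).

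We may therefore assume that $K$ lies in a stage $\bar n\ge n_0$. Then (22) gives
$$Z_{n_0}\le C\Lambda,\qquad S_K\le CZ_{\bar n},\qquad \Lambda\le Z_{n-1}\le Z_n\le CZ_{n-1}\quad(n_0\le n\le\bar n).\tag{23}$$
For these $n$, put
$$\mu_n=1/Z_n,\qquad\eta_n=\sigma_j+\Lambda^2\mu_n^2.$$
Every sweep in stages $n-1$ and $n$ starts at some $a\ge j$, so $\sigma_a\le2\sigma_j$. It also has $\ell\le C\mu_n$ and $\kappa\le C\mu_n^2$. Any estimate used in stage $n$ comes from one of these sweeps. Thus, in regular iterations $k\le K$ of stage $n$,
$$|M-\hat M|\le C\eta_n,\qquad\|\mathcal Ip_k\|\le C\mu_n^2,\qquad\mu_n^2/h_k^2\le C\eta_n.\tag{24}$$

***Step 4: The error within a stage.*** Let $\ell_n$ be the mesh that produced $F_n$. Define
$$b_n=(\mathcal P_{\ell_n}-1)u_j^\circ,\qquad\gamma_n=AM^{-1}\mathcal Ib_n,\qquad c_{n_0}=0,\qquad c_{n+1}=\mathcal P_{\ell_{n+1}}\gamma_n .$$
Define $g_n$ by the decomposition
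$$F_n=u_j^\circ+b_n-c_n+g_n.$$
The terms $b_n$ and $c_n$ are small after integration:
$$\|\mathcal Ib_n\|+\|\gamma_n\|\le C\mu_n,\qquad\|\mathcal I^2b_n\|+\|\mathcal I\gamma_n\|+\|\mathcal Ic_n\|\le C\mu_n^2.\tag{25}$$
Indeed, (4c) gives the bounds on $\mathcal Ib_n$, $\gamma_n$, and $\mathcal I^2b_n$. The bound on $\mathcal I\gamma_n$ follows from
$$\mathcal I\gamma_n=AM^{-1}\mathcal I^2b_n-\mathcal I(\dot AM^{-1}\mathcal I^2b_n).$$
For $n>n_0$, (4c) and (23) then give $\|\mathcal Ic_n\|\le\|\mathcal I\gamma_{n-1}\|+32\ell_n\|\gamma_{n-1}\|\le C\mu_n^2$.

Consider a regular iteration $k\le K$ of stage $n$, and put $\zeta=\dot y-M^{-1}\mathcal Ib_n$. We have $\|\zeta\|\le C$ and $y=M^{-1}\mathcal I^2b_n+\mathcal I\zeta$. By (8) and (25),
$$e(t)+|\dot y(t)|^2\le C(\mu_n^2+\|\zeta\|_t).\tag{26}$$
Part (i) and (8) give $|\rho|\le C(e+|\dot y|^2)$. Hence (19) takes the form
$$\phi=u_j^\circ-\gamma_n+\xi,\qquad\|\xi\|_t\le C(\eta_n+\|\zeta\|_t),\tag{27}$$
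where $\xi=u_k^\circ-u_j^\circ-A\zeta-\rho+(M-\hat M)\ddot y$.

Put $x=p-c_n+\gamma_n$, so that $\|\mathcal Ix\|\le C\mu_n^2$. Equation (18) becomes
$$\hat M\ddot y=(1-\mathcal P_h)(b_n+x)+(1-\mathcal P_h)(g_n-\xi).\tag{28}$$
Consequently,
$$M\dot\zeta=x-\mathcal P_h(b_n+x)+(1-\mathcal P_h)(g_n-\xi)+(M-\hat M)\ddot y.$$
By (4b) with $\nu=2$ and (24), $\|\mathcal P_h(b_n+x)\|\le C\eta_n$. Integrating, and using (4a), (24), and (27), we obtain
$$\|\zeta\|_t\le C\eta_n+C\int_0^t(\|g_n\|_s+\|\zeta\|_s)\,ds.$$
Gronwall's inequality now yields
$$\|\zeta\|_t+\|\xi\|_t\le C\Phi_n(t),\qquad\Phi_n(t):=\eta_n+\int_0^t\|g_n\|_s\,ds.\tag{29}$$

Both $u_j^\circ-\gamma_n$ and $\Phi_n$ are the same for all iterations of the stage. This allows data from different iterations to be combined.

***Step 5: Contraction between stages.*** Let $n_0\le n<\bar n$. Consider the sweep that completes stage $n$, with mesh $\ell=\ell_{n+1}$. Its survey iterations are regular. We claim that
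$$|\alpha_i-\langle u_j^\circ-\gamma_n\rangle_{\ell,i}|\le C\Phi_n(i\ell).\tag{30}$$

*Case 1: (14) holds.* The claim follows from (27) and (29).

*Case 2: (14) fails.* Then $e+|\dot y|^2\ge1/B\ge1/C$ somewhere in $[0,i\ell]$. By (26) and (29), $\Phi_n(i\ell)\ge1/C$. The left side of (30) is at most $C$, so the claim follows again.

By definition, $g_{n+1}=F_{n+1}-\mathcal P_\ell(u_j^\circ-\gamma_n)$. Also, $\eta_n\le C\eta_{n+1}$ by (23). Thus (15) and (30) give a constant $C_1\le C$ with
$$\|g_{n+1}\|_t\le C_1\eta_{n+1}+C_1\frac{\eta_{n+1}}{\eta_n}\int_0^t\|g_n\|_s\,ds.$$
We have $\|g_{n_0}\|\le C$ and $\eta_{n_0}\ge1/C$. Hence $\lambda=\max\{2C_1,\|g_{n_0}\|/\eta_{n_0}\}\le C$. Induction gives
$$\|g_n\|_t\le\lambda\exp(\lambda t)\,\eta_n\qquad(n_0\le n\le\bar n).$$

Take $n=\bar n$ and $k=K$. By (29), $\|g_n-\xi\|\le C\eta_n$. Apply (4a) to the first term of (28) and (4c) to the second. For $\nu=1,2$, this gives
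$$\|\mathcal I^\nu\ddot y_K\|\le C(\mu_n^\nu+h_K^\nu\eta_n)\le C\left(\frac{\sigma_j}{N_K^\nu}+\frac{(j+1)^\nu}{S_K^\nu}\right).$$
The last inequality uses $\Lambda\mu_n\le1$, $h_K\le C/N_K$, and $\mu_n\le C/S_K$. Finally, (8) gives $\|e_K\|\le2\|y_K\|$ and $\|\varpi_K\|\le C\|\dot y_K\|$. This proves (iii). ∎

*Remark 3.* Parts (i) and (ii) give both conclusions of [1, Theorem 1] for any budget with $N_k\to\infty$, using a different controller. For example, $N_k=3\cdot2^k$ gives uniform pose error $O(4^{-k})$.

*Remark 4.* For a constant budget $N$, part (iii) gives
$$\|e_k\|\le \frac{C}{N^{2}}\left(\sigma_0+\frac1{(k+1)^{2}}\right)$$
in regular iterations. It also gives uniform convergence whenever $w_k$ converges in $L^\infty$: let $k\to\infty$ and then $j\to\infty$ in (17).

## V. Optimality Verification

The lower bounds hold for any fixed $m$, $J$, and desired trajectory, even if the controller knows them. Assumption 1 remains in force. The constructions use force disturbances only, so $s_k=0$.

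**Lemma 3.** Consider a run of an admissible controller. For each $i\le k$, add a bounded measurable function $\Delta_i$ to $d_i$. Suppose $\mathcal I^2(R_i\Delta_i)$ vanishes at every sampling instant of iteration $i$ in the original run. Then the sampling instants, samples, inputs, and attitudes through iteration $k$ are unchanged. The position $r_i$ changes by $\mathcal I^2(R_i\Delta_i)/m$.

*Proof.* See Appendix C. ∎

For an interval of length $l$, let $\psi$ equal $1,-1,-1,1$ on its four quarters and zero elsewhere. We call $\psi$ the *pulse* of the interval. The function $\mathcal I^2\psi$ vanishes outside the interior of the interval and equals $l^2/16$ at its midpoint.

### A. Optimality of the Rates

**Theorem 2.** Fix any admissible controller.

(i) For every $\sigma>0$, there are disturbances with $d_0=0$ and $\|d_k\|\le\sigma$, and hence $\sigma_0\le\sigma$, such that
$$\|\delta P_k\|\ge\frac{\sigma T^2}{16m(N_k+1)^2}\qquad\text{for all }k\ge1.$$

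(ii) Suppose all $N_k\ge1$. For every $\beta>0$, there is a repeatable disturbance $d$ with $\|d\|\le\beta$ such that
$$\|\delta P_k\|\ge\frac{\beta T^2}{192^2\,mS_k^2}\qquad\text{for infinitely many }k.$$

*Proof.* (i) With $d_0,\dots,d_{k-1}$ fixed, consider iteration $k$ without disturbance. Some interval of length $l=T/(N_k+1)$ has no sampling instant in its interior. Let $\psi$ be its pulse. By Lemma 3, the choices $d_k=\pm\sigma\psi R_k^\top\iota_1$ shift the position at its midpoint by $\pm\sigma l^2\iota_1/(16m)$. One of the two signs gives the claimed error.

(ii) We construct repeatable disturbances $d^{(n)}=\Delta^{(1)}+\dots+\Delta^{(n)}$, increasing iterations $k_n$, and times $t_n$. We also maintain a finite union $\Omega$ of excluded intervals, initially empty, of total length at most $T/4$.

At step $n$, consider the run under $d^{(n-1)}$. Take $k_n$ large, put $S=S_{k_n}$, and split $[0,T]$ into $24S$ cells of length $l=T/(24S)$. For large enough $k_n$, we have $S\ge8^n$, and at least $12S$ cells avoid $\Omega$. Choose $12S$ such cells, with pulses $\psi_i$, and consider
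$$\Delta^{(n)}=\frac\beta2\sum_{i=1}^{12S}x_i\psi_i\,R_{k_n}^\top\iota_1.$$
Impose two sets of conditions:

- $\mathcal I^2(R_k\Delta^{(n)})$ vanishes at all sampling instants of each iteration $k\le k_n$;
- $\mathcal I^2(R_{k_{n'}}\Delta^{(n)})(t_{n'})=0$ for each $n'<n$.

These are at most $3S+3(n-1)\le6S$ homogeneous linear conditions on $x\in\mathbb R^{12S}$. The orthogonal projector $\Pi$ onto their solution space has trace at least $6S$. Hence $\Pi_{ii}\ge\frac12$ for some $i$. Take $x=\pm\Pi\iota_i$, so that $|x|\le1$ and $|x_i|\ge\frac12$. Let $t_n$ be the midpoint of cell $i$. By Lemma 3, one of the two signs gives
$$|\delta P_{k_n}(t_n)|\ge\frac{\beta l^2}{64m}=\frac{\beta T^2}{192^2mS^2}.\tag{31}$$

Add to $\Omega$ the cells whose coefficient exceeds $2^{-n}$ in modulus. There are at most $4^n$ of them, with total length at most $2^{-n}T/24$. So the length bound on $\Omega$ is preserved.

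For almost every $t$, the inequality $|\Delta^{(n)}(t)|\le2^{-n}\beta/2$ fails for at most one $n$, and that term is at most $\beta/2$. Thus $d=\sum_n\Delta^{(n)}$ converges absolutely almost everywhere, with $\|d\|\le\beta$. By dominated convergence, $d-d^{(n)}$ satisfies the hypothesis of Lemma 3 through iteration $k_n$ and causes no shift at $t_n$ in that iteration. Hence (31) holds under $d$ for every $n$. ∎

Theorem 2 shows that neither term of the pose bound in (17), taken at $j=0$, can be replaced by one of smaller order. This remains true if finitely many iterations are exempted.

### B. Necessity of Three Samples

**Theorem 3.** Suppose $N_k\le2$ for all sufficiently large $k$. If an admissible controller achieves (C1) for every bounded repeatable disturbance, then some uniformly bounded disturbance sequence makes $\sup_k\|f_k\|=\infty$.

*Proof.* Choose $k_0$ with $N_k\le2$ for $k>k_0$, and put $d^{(0)}=0$.

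***Step 1: Repeatable disturbances that force large inputs.*** Given $d^{(n-1)}$ and $k_{n-1}$, put
$$D_n=n+1+\|f_d\|+\|d^{(n-1)}\|.$$
Choose an interval in $[T/2,T]$ of positive length at most $2^{-n}/D_n$. For the run under $d^{(n-1)}$ through iteration $k_{n-1}$, the hypothesis of Lemma 3 imposes finitely many linear conditions on a repeatable perturbation. Some nonzero bounded $\Delta$ supported in the chosen interval satisfies them. Scale it so that $\|\Delta\|=D_n$, and put $d^{(n)}=d^{(n-1)}+\Delta$. Then
$$d^{(n)}=0\text{ on }[0,T/2),\qquad\int_0^T|d^{(n)}|\le1,\qquad\|f_d-d^{(n)}\|\ge n+1.\tag{32}$$

Under $d^{(n)}$, some iteration $k_n>k_{n-1}$ has $\|f_{k_n}\|>n$. Suppose otherwise. Then, for all large $k$, the second derivative of $mr_k-\mathcal I^2(R_kd^{(n)})$ is bounded by $n$. By (C1) and dominated convergence, these functions converge pointwise to $mr_d-\mathcal I^2(R_dd^{(n)})$. The bound on second difference quotients passes to the limit. This gives $\|f_d-d^{(n)}\|\le n$, contrary to (32).

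***Step 2: A bounded sequence with the same samples.*** Put $d_k=0$ for $k\le k_0$. For $k_{n-1}<k\le k_n$, consider the run under $d^{(n)}$. Let $t_1<t_2$ include the sampling instants of iteration $k$. By (32), $z=\mathcal I^2(R_kd^{(n)})$ is $1$-Lipschitz and vanishes on $[0,T/2]$.

Fix a smooth function $\chi$ that equals $0$ for $t\le0$ and $1$ for $t\ge T/4$.

*Case 1: $t_1\ge T/4$.* Let $\tilde z$ be $\chi$ times the affine interpolant of $z$ at $t_1,t_2$. That interpolant has slope of norm at most $1$, and its norm is at most $2T$ on $[0,T]$.

*Case 2: $t_1<T/4$.* Let $\tilde z(t)=\chi(t-T/4)\,z(t_2)$.

In both cases, $\tilde z=z$ at $t_1$ and $t_2$, and $\tilde z(0)=\dot{\tilde z}(0)=0$. Moreover, $\|\ddot{\tilde z}\|$ is bounded in terms of $T$ alone. Set $d_k=R_k^\top\ddot{\tilde z}$.

The sequence $(d_k)$ is uniformly bounded. For each $n$ and each $k\le k_n$, the two constructions ensure that $\mathcal I^2(R_k(d_k-d^{(n)}))$ vanishes at the sampling instants of iteration $k$ under $d^{(n)}$. By Lemma 3, $(d_k)$ produces the same inputs through iteration $k_n$. Hence $\|f_{k_n}\|>n$ for every $n$. ∎

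**Corollary 1.** Let Assumption 1 hold.

(a) A single admissible controller achieves (C1) and (C2) for all plants satisfying Assumption 2 if and only if $N_k\to\infty$.

(b) A single admissible controller achieves (C2) for all those plants, and (C1) for those with repeatable disturbances, if and only if $N_k\ge3$ infinitely often.

*Proof.* (a) If $N_k\to\infty$, apply zero input until all remaining budgets are at least three, and then use Theorem 1(i) and (ii). Conversely, (C2) makes the functions $e_k$ equi-Lipschitz, so (C1) implies $\|e_k\|\to0$. Theorem 2(i) then forces $N_k\to\infty$.

(b) Necessity is Theorem 3. For sufficiency, run the three-sample controller on the iterations with $N_k\ge3$. In the other iterations, repeat the latest input without sampling, using zero initially. Theorem 1(i) and Lemma 2 give (C2). Under a repeatable disturbance, a repeated input repeats the trajectory, so Theorem 1(iii) gives (C1). ∎

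*Remark 5.* Three nearby samples reveal a local acceleration within one iteration. With two, a large narrow repeatable load cannot be distinguished from a moderate load that changes between iterations.

## VI. Conclusions

Under the plant assumptions of [1], perfect tracking with bounded inputs requires neither velocity measurements nor continuous sensing. It is achievable exactly when the number of pose samples per iteration tends to infinity. If convergence is required only for repeatable disturbances, the smallest sufficient constant budget is three. For nondecreasing budgets of at least three, the proposed controller attains the optimal pose-error order $\sigma_0N_k^{-2}+S_k^{-2}$ outside a bounded number of iterations.

As in [1], measurements and resetting are exact. The budgets limit the number of samples but not their spacing, and the survey samples and input switches become arbitrarily close as learning proceeds. Measurement noise, reset errors, and actuator dynamics are not covered, and the constants have not been optimized.

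## Appendix A: Proof of Lemma 1

Let $z=\mathcal I^2g$ and $a_i=\frac52z(ih)-\frac32z((i-1)h)$. On the $i$th segment, $\mathcal P_hg=(a_i-2a_{i-1}+a_{i-2})/h^2$. For $t=(i+\theta)h$ with $0\le\theta<1$, integration gives
$$\mathcal I\mathcal P_hg(t)=\theta\,\frac{a_i-a_{i-1}}h+(1-\theta)\,\frac{a_{i-1}-a_{i-2}}h,$$
$$\mathcal I^2\mathcal P_hg(t)=\frac{\theta^2}2a_i+\Big(\frac12+\theta-\theta^2\Big)a_{i-1}+\frac{(1-\theta)^2}2a_{i-2}.$$
Both are convex combinations. For $i'\le i$, we have $|a_{i'}|\le4\|z\|_t$ and $|a_{i'}-a_{i'-1}|\le4h\|\dot z\|_t$. This proves (4a) for $\nu=1,2$.

Next, $|\langle g\rangle_{h,i'}|\le(2/h)^\nu\|\mathcal I^\nu g\|_t$. This proves (4b), as well as (4a) and (4c) for $\nu=0$.

If $z$ is replaced by an affine function, the two displayed right sides equal its slope and its value at $t$. They use only nodes in $[t-4h,t]$. Subtract from $z$ its tangent at $t$. On that interval, the remainder is at most $8h^2\|g\|_t$, and its derivative is at most $4h\|g\|_t$. The same convexity bounds give (4c) for $\nu=1,2$. ∎

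## Appendix B: Proof of Lemma 2

Omit $k$. Equation (5) and the identity $\frac d{dt}(RJ\omega)=R(\tau+s)$ give existence on $[0,T]$ and $e+\varpi\le CB$. Since $|\delta P|=|y_1|$ and $|\delta\dot q|\le|\delta\omega|/2$, we have $|\dot e|\le\varpi$. Assumption 1 gives $y(0)=\dot y(0)=0$.

Differentiating $r-r_d=R_dy_1$ twice yields
$$m\ddot y_1=f+d-f_d-2m\omega_d^\times\dot y_1+(E-I)(f+d)-m\big(\dot\omega_d^\times+(\omega_d^\times)^2\big)y_1.$$
Because $|E-I|=2|\delta q|$, the last two terms are bounded by $CBe$.

For the attitude, $\dot E=E\delta\omega^\times$ and
$$J\delta\dot\omega=\tau+s-\omega^\times J\omega+J\delta\omega^\times E^\top\omega_d-JE^\top\dot\omega_d.$$
Substitute $\omega=\delta\omega+E^\top\omega_d$ and use $|\delta q||\delta\omega|\le|\delta q|+|\delta\omega|^2$. This gives
$$J\delta\dot\omega=\tau+s-\tau_d+A_2\delta\omega+\rho',\qquad|\rho'|\le C(|\delta q|+|\delta\omega|^2),$$
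where $A_2=(J\omega_d)^\times-\omega_d^\times J-J\omega_d^\times$. In particular, $|\delta\dot\omega|\le C(B+|\delta\omega|^2)$.

Since $y_2^\times=(E-E^\top)/2$, we have $\dot y_2=\Gamma\delta\omega$ with $\Gamma=\frac12(\operatorname{trace}(E)I-E^\top)$. Here $|\Gamma-I|\le C|\delta q|$ and $|\dot\Gamma|\le C|\delta\omega|$. Therefore
$$|\dot y_2-\delta\omega|\le C|\delta q||\delta\omega|,\qquad|\ddot y_2-\delta\dot\omega|\le C(B|\delta q|+|\delta\omega|^2).$$
These relations prove (7) with $A=\operatorname{diag}(-2m\omega_d^\times,A_2)$, and the first two bounds in (8). The bound $|\ddot y|\le CB^2$ follows.

Finally, if $|\delta q|\le1/\sqrt2$ throughout $[0,t]$, then $|y_2(t)|=2|\delta\varepsilon(t)||\delta q(t)|\ge|\delta q(t)|$. Otherwise, $|\delta q|$ has passed through $1/\sqrt2$, so $\|y_2\|_t=1\ge|\delta q(t)|$. Thus $e(t)\le2\|y\|_t$. ∎

## Appendix C: Proof of Lemma 3

Apply the original inputs to the perturbed plant. Force disturbances do not enter the attitude equations, so the attitudes are unchanged. By (5), the positions shift by $\mathcal I^2(R_i\Delta_i)/m$. All poses at the original sampling instants are therefore unchanged. Since the controller is deterministic, induction over the samples shows that it chooses the original instants and inputs. ∎

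## References

[1] F. Zhang, D. Meng, and Y. Tan, "Segment-based two-loop adaptive iterative learning control for spacecraft position and attitude tracking," arXiv:2602.14660, 2026.

[2] S. Arimoto, S. Kawamura, and F. Miyazaki, "Bettering operation of robots by learning," *J. Robotic Systems*, vol. 1, 1984.

[3] M. French and E. Rogers, "Non-linear iterative learning by an adaptive Lyapunov technique," *Int. J. Control*, vol. 73, 2000.

[4] A. Tayebi, "Adaptive iterative learning control for robot manipulators," *Automatica*, vol. 40, 2004.

[5] B. Wu, D. Wang, and E. K. Poh, "High precision satellite attitude tracking control via iterative learning control," *J. Guidance, Control, and Dynamics*, vol. 38, 2015.

[6] T. Oomen, J. van de Wijdeven, and O. Bosgra, "Suppressing intersample behavior in iterative learning control," *Automatica*, vol. 45, 2009.

[7] K. Delchev, G. Boiadjiev, H. Kawasaki, and T. Mouri, "Iterative learning control with sampled-data feedback for robot manipulators," *Archives of Control Sciences*, vol. 24, 2014.

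[8] N. W. A. Strijbosch, *Learning and Feedforward Control for Unconventional Sampling and Actuation*, Ph.D. thesis, Eindhoven University of Technology, 2022.

[9] S. Gao, D. Shen, and A. Tayebi, "Robust adaptive learning control for a class of non-affine nonlinear systems," arXiv:2602.00968, 2026.

[10] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[11] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, 1993.

[12] K. Youcef-Toumi and O. Ito, "A time delay controller for systems with unknown dynamics," *J. Dynamic Systems, Measurement, and Control*, vol. 112, 1990.

[13] C. de Boor and G. J. Fix, "Spline approximation by quasiinterpolants," *J. Approximation Theory*, vol. 8, 1973.

[14] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Automatic Control*, vol. 31, 1986.

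[15] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.
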